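# The Limits of Loss-Based Prediction with Autoregressive Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-based Bayesian updating seeks the member of a misspecified class that scores best. We ask when that member can score as well as the true conditional distribution. We study the stationary Gaussian autoregressive mixture used by Frazier, Loaiza-Maya, Martin and Koo (2025), with any number of components. For a conditional quantile, the only obstruction is a robust form of period two in the quantile curve. The closure of the set of posterior predictives is described by one inequality, and the projection of the truth onto this set is optimal at all quantile levels simultaneously. In contrast, single mixtures can approach the oracle logarithmic score or CRPS only if consecutive observations are exchangeable. For the smooth transition process studied by Frazier et al., the best logarithmic, censored and CRPS scores therefore stay bounded away from the oracle. Yet an average of mean-field Gibbs variational predictives, each focused on one quantile, recovers the whole transition law.

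**Keywords:** Gibbs posteriors; variational inference; mixture autoregression; quantile and interval scores; time reversibility; isotonic projection

## 1 Introduction

A Bayesian forecaster who distrusts the model can replace the likelihood by the score on which the forecasts will be judged (Loaiza-Maya et al., 2021). Frazier et al. (2025), hereafter FLMK, make this practical in large models by approximating the resulting Gibbs posterior variationally. Their theory states that the Gibbs variational predictive (GVP) merges with the best-scoring member of the class. This is a relative guarantee, and it leaves open how far that member is from the oracle, the true conditional distribution.

The question matters most for the class that FLMK apply to a logistic smooth transition autoregression (LSTAR) and to the M4 data. It is the mixture of stationary Gaussian autoregressions of Antoniano-Villalobos and Walker (2016), whose finite version goes back to Glasbey (2001) and Kalliovirta et al. (2015). Every member is time reversible, while the LSTAR process is not. Does focusing on a score merely choose among imperfect forecasts, or can it, with enough components, remove the cost of misspecification? Reversibility alone does not decide this, because limits of reversible kernels need not be reversible.

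To our knowledge, existing theory does not address the question. Approximation theorems for Gaussian mixtures of regressions leave the mixing weights free of the regression parameters (Norets, 2010; Nguyen et al., 2019), whereas stationarity ties them together. Consistency theorems for Markov mixtures concern likelihood updating with the truth in the support of the prior (Antoniano-Villalobos and Walker, 2015; Chae and Walker, 2019). DeYoreo and Kottas (2017) find empirically that the stationarity restriction can be costly, but do not characterize what it excludes. Obstructions that hold for any number of components are known for a different class, mixtures of Gaussian copulas (Klötergens et al., 2026).

We show that every predictive built from the mixture satisfies
$$
\Pr(Y_{t+1}\le b\mid Y_t=a)\ \ge\ \Pr(Y_{t+1}\le a\mid Y_t=b),\qquad a<b,
$$
and that, up to closure, this is the only restriction. This determines the best attainable quantile score for every stationary process with a finite mean and a positive bivariate density. We also give a necessary and sufficient condition for attaining the oracle continuous ranked probability score (CRPS), and conditions for the logarithmic, censored and interval scores. Finally, the optimal quantiles are reached by variational posteriors with the prior and mean-field family of FLMK. No parameter has to be identified.

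Section 2 sets out the model and scores, and Section 3 states the results. Section 4 applies them to two nonlinear autoregressions. Section 5 discusses what remains open. Assumptions and proofs are in Appendix A.

## 2 Setup and Oracle Gaps

### 2.1 Preliminaries and Notation

Let $\{Y_t\}$ be strictly stationary, and let $(X,Y)$ have the law of $(Y_t,Y_{t+1})$. Throughout, $X$ has a finite mean and $(X,Y)$ has a positive density (Assumption 1). Write $\pi_0$ for the density of $X$. Write $p_0(y|x)$ and $F_0(y|x)$ for the conditional density and distribution function of $Y$. We call $F_0$ the oracle. For a non-Markov process, it is the best forecast that uses only the last observation.

A *forecast* is a Markov kernel $P(dy|x)$, identified with its distribution function $F(y|x)$. Its quantile curves are $q^F_\gamma(x)=\inf\{y:F(y|x)\ge\gamma\}$, for $0<\gamma<1$. The quantile is *unique* if $F(y|x)>\gamma$ for all $y>q_\gamma^F(x)$. The point forecast at a curve $g$ is $\delta_g(y|x)=1\{y\ge g(x)\}$. Put
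$$
\|h\|^2=\iint h(x,y)^2\,\pi_0(x)\,dy\,dx,\qquad \mathcal D=\{F:\|F-\delta_0\|<\infty\}.
$$
Note that $\|\delta_g-\delta_{g'}\|^2=\mathbb E|g(X)-g'(X)|$.

Let $\phi(\cdot;\mu,s^2)$ be the normal density and $\Phi$ the standard normal distribution function. The autoregressive mixture has transition density
$$
p_\theta(y|x)=\frac{1}{\pi_\theta(x)}\sum_{k=1}^K\tau_k\,\phi(x;\mu_k,s_k^2)\,\phi\{y;\mu_k+\beta_k(x-\mu_k),\,s_k^2(1-\beta_k^2)\},\tag{1}
$$
where $\pi_\theta(x)=\sum_k\tau_k\phi(x;\mu_k,s_k^2)$, with $\tau_k,s_k>0$ and $|\beta_k|<1$. Only ratios of the $\tau_k$ matter. Let $\mathcal M\subset\mathcal D$ contain all these forecasts, over all $K$, and write $q^\theta_\gamma$ for their quantile curves.

A *predictive* is a forecast $P_Q=\int P_\theta\,dQ(\theta)$, where $Q$ is a probability measure. The exact Gibbs predictive and the GVP are of this form.

### 2.2 Scores

We write scores as losses. Let $\rho_\gamma(z)=z(\gamma-1\{z<0\})$ and $R_\gamma(g)=\mathbb E\rho_\gamma\{Y-g(X)\}$. For integrable curves,
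$$
R_\gamma(g)-R_\gamma(g')=\mathbb E\int_{g'(X)}^{g(X)}\{F_0(t|X)-\gamma\}\,dt.\tag{2}
$$
The expected interval score at coverage $1-2p$, where $0<p<1/2$, and the expected CRPS are (Gneiting and Raftery, 2007; Gneiting and Ranjan, 2011)
$$
\mathrm{IS}(F)=\frac{R_p(q_p^F)+R_{1-p}(q^F_{1-p})}{p},\qquad
\mathrm{CRPS}(F)=2\int_0^1R_\gamma(q_\gamma^F)\,d\gamma=\mathrm{CRPS}(F_0)+\|F-F_0\|^2.
$$
For an open interval $A$, consider also the censored likelihood score of Diks et al. (2011). Its excess over the oracle is the expected Kullback–Leibler divergence of $P_0(\cdot|X)$ from $P(\cdot|X)$, after $A^c$ is collapsed to a point. The choice $A=\mathbb R$ gives the logarithmic score.

The *oracle gap* of a score is the infimum over $\mathcal M$ of its expected excess over the oracle. We denote the gaps for these scores by $\Delta_\gamma$, $\Delta_{\rm IS}$, $\Delta_{\rm CRPS}$ and $\Delta_A$. When the GVP merges with a single mixture, as in Theorem 2 of FLMK, its limit loses at least the gap, whatever the value of $K$.

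## 3 What Focusing Can Achieve

### 3.1 Quantiles and Predictives

**Definition 1.** A pair $a<b$ is an *overshoot* of a curve $g$ if $g(b)<a<b<g(a)$. Let $\mathcal G$ be the set of $g\in L^1(\pi_0)$ whose overshoots form a Lebesgue-null set. Let $\mathcal K$ be the set of $F\in\mathcal D$ such that
$$
F(b|a)\ge F(a|b)\quad\text{for almost all }a<b.\tag{3}
$$

**Theorem 1.** *Let Assumption 1 hold. For any $\gamma\in(0,1)$ and $g\in L^1(\pi_0)$, the following are equivalent:*

*(a) $g\in\mathcal G$;*

*(b) $\inf_\theta\mathbb E|q^\theta_\gamma(X)-g(X)|=0$;*

*(c) $\inf_\theta \mathbb E\int|z-g(X)|\,P_\theta(dz|X)=0$.*

*Moreover, every predictive satisfies (3), and the closed convex hull of $\mathcal M$ in $\|\cdot\|$ is $\mathcal K$.*

**Remark 1.** An overshoot is a robust form of period two. Let $g$ map a compact interval continuously into itself. An overshoot survives small uniform perturbations, and it forces a 2-cycle by a classical argument (cf. Coppel, 1955).

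To see this, take $a'\in(a,b)$ with $g(a')=b$, so that $g(g(a'))<a'<g(a')$. Let $z$ be the largest fixed point of $g\circ g$ below $a'$. On $(z,a']$ we have $g(g(x))<x<g(x)$. This is impossible near $z$ if $g(z)=z$, so $z$ has period two.

Conversely, any 2-cycle of $(1-\epsilon)g(x)+\epsilon x$, with $0<\epsilon<1$, is an overshoot of $g$. Thus the maps without overshoots are exactly the uniform limits of maps without 2-cycles.

The set $\mathcal K$ is closed and convex, so it has a unique element $F^\dagger$ nearest to $F_0$. Write $q^\dagger_\gamma$ for its quantile curves. The next result identifies the best focused quantile forecast, whether or not the truth satisfies (3).

**Theorem 2.** *Under Assumption 1, for every $\gamma\in(0,1)$ and $g\in\mathcal G$,*
$$
R_\gamma(g)-R_\gamma(q_\gamma^\dagger)\ \ge\ \mathbb E\int_{q^\dagger_\gamma(X)}^{g(X)}\{F^\dagger(t|X)-\gamma\}\,dt\ \ge\ 0.\tag{4}
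$$
*Consequently $\inf_\theta R_\gamma(q^\theta_\gamma)=R_\gamma(q^\dagger_\gamma)$, and $\Delta_\gamma=0$ if and only if the true $\gamma$-quantile curve is in $\mathcal G$. No predictive beats $F^\dagger$ in any quantile score, any interval score, or the CRPS.*

**Remark 2.** The optimal curves at different levels thus fit together into one distribution. Simultaneous optimality of this kind is familiar from isotonic distributional regression (Henzi et al., 2021). Here the order constraint arises from the mixture itself. Minimizing separately over each pair of values in (3) also gives an explicit bound, valid for every predictive $F$:
$$
\mathrm{CRPS}(F)-\mathrm{CRPS}(F_0)\ge\iint_{a<b}\frac{\pi_0(a)\pi_0(b)}{\pi_0(a)+\pi_0(b)}\{F_0(a|b)-F_0(b|a)\}_+^2\,da\,db .
$$
These limits also apply when $Q$ is chosen to optimize the score of $P_Q$ itself, as in Masegosa (2020).

### 3.2 Distributional and Interval Scores

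A single mixture is far less flexible when it must match a whole distribution.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) $\Delta_{\rm CRPS}=0$ if and only if, given $X+Y$, the increment $Y-X$ is a scale mixture of centered normal laws. This condition is also necessary for $\Delta_{\mathbb R}=0$.*

*(ii) If $\Delta_A=0$, then for almost all $x,y,z\in A$,*
$$
p_0(y|x)\,p_0(z|y)\,p_0(x|z)=p_0(x|y)\,p_0(y|z)\,p_0(z|x).\tag{5}
$$

Equation (5) is Kolmogorov's criterion for reversibility, restricted to $A$. The condition in (i) makes $(X,Y)$ exchangeable, so it implies (5) on $\mathbb R$.

The interval score lies between the two extremes. Let $l$ and $u$ be the true quantile curves at levels $p$ and $1-p$.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) If $x+u(x)$ or $x+l(x)$ is nondecreasing, then $\Delta_{\rm IS}\le\mathbb E\,\mathrm{dist}(X,[l(X),u(X)])$. In particular, the gap is then zero if the oracle interval always contains the last observation.*

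*(ii) Suppose $l(x)\le x\le u(x)$ almost everywhere. Suppose also that $b+l(b)<a+l(a)$ and $b+u(b)<a+u(a)$ both hold on a set of pairs $a<b$ of positive measure. Then $\Delta_{\rm IS}>0$.*

### 3.3 Attainment by Variational Posteriors

Take observations $Y_0,\dots,Y_n$, a loss $\ell_\theta$, and a prior $\Pi$ on mixtures with $K_n$ components. Up to a constant, the Kullback–Leibler divergence of $Q$ from the Gibbs posterior is
$$
J_n(Q)=w_n\sum_{t=0}^{n-1}\int\ell_\theta(Y_t,Y_{t+1})\,dQ(\theta)+\mathrm D(Q\|\Pi).
$$
Let $\widehat Q_n$ minimize $J_n$, to within one, over Gaussian laws with diagonal covariance, in the coordinates of Assumption 2. We take it to be measurable in the data and the quantile level. We consider the interval loss and the two losses
$$
\ell^{\rm Q}_\theta(x,y)=\rho_\gamma\{y-q^\theta_\gamma(x)\},\qquad
\ell^{\rm E}_\theta(x,y)=\int\rho_\gamma(y-z)\,P_\theta(dz|x).
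$$
The second has a closed form for (1). It is deliberately improper, since it rewards a point mass at the quantile. Let $\widehat Q_{n,\gamma}$ be the variational posterior under $\ell^{\rm E}$, and average the resulting GVPs over the level:
$$
\bar P_n=\int_0^1P_{\widehat Q_{n,\gamma}}\,d\gamma .
$$
Averaging over a uniform level is the device behind quantile rearrangement (Chernozhukov et al., 2010).

**Theorem 5.** *Let Assumptions 1–3 hold. Draw $\theta_n\sim\widehat Q_n$, and let $X\sim\pi_0$ be independent of the data and the draw.*

*(i) Under $\ell^{\rm Q}$, if $F^\dagger(\cdot|x)$ has a unique $\gamma$-quantile for almost every $x$, then $q_\gamma^{\theta_n}(X)-q^\dagger_\gamma(X)\to0$ in probability.*

*(ii) Under the interval loss, if $\Delta_{\rm IS}=0$, then $q_p^{\theta_n}(X)-l(X)\to0$ and $q_{1-p}^{\theta_n}(X)-u(X)\to0$ in probability.*

*(iii) The bounded Lipschitz distance between $\bar P_n(\cdot|X)$ and $F^\dagger(\cdot|X)$ tends to zero in mean.*

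Part (iii) says that $\bar P_n$ is consistent for the true transition law exactly when $F_0$ satisfies (3). This includes every stochastically increasing chain, since then $F_0(b|a)\ge F_0(b|b)\ge F_0(a|b)$.

**Remark 3.** Parts (i) and (ii) concern posterior draws of the quantiles, and hence their posterior medians. We make no claim about the quantiles of $P_{\widehat Q_n}$ under those two losses. The proof applies unchanged to the exact Gibbs posterior.

## 4 Time Series Examples

Let $Y_{t+1}=m(Y_t)+\varepsilon_{t+1}$, with $m$ continuous and independent errors having a common positive density. Then (3) holds for $F_0$ if and only if $x+m(x)$ is nondecreasing. Both examples below are geometrically ergodic with a finite mean, by the usual drift criterion with $1+|x|$ and $e^{|x|}$ respectively (Meyn and Tweedie, 2009).

### 4.1 Example 1: The LSTAR Process

FLMK simulate $m(x)=0.9x/(1+e^{-5x})$ with standardized $t_3$ errors, so that $p_0(y|x)\propto[1+\{y-m(x)\}^2]^{-2}$.

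Both sides of (5) are real analytic. If (5) held on some interval, it would therefore hold everywhere. Letting $z\to\infty$ would give $p_0(y|x)=p_0(x|y)$, and setting $x=0$ would give $|m(y)|=|y|$, which is false. By Theorem 3, the gaps for the logarithmic score, the CRPS and every censored tail score are strictly positive.

On the other hand, $m'\ge-0.9/e>-1$, so $F^\dagger=F_0$. Every quantile gap is zero, and $\bar P_n$ recovers the irreversible LSTAR transition law from reversible models.

### 4.2 Example 2: A Threshold for Interval Prediction

Take $m(x)=x-\tanh(\kappa x)$ with $\kappa>0$, standard normal errors and 95% intervals. The oracle interval always contains $x$. With normal errors, (5) forces $m$ to be affine on $A$, so all the gaps in Theorem 3 are positive.

By Theorem 4, $\Delta_{\rm IS}=0$ if and only if $\kappa\le2$. In that range, focusing on the interval score removes the cost of misspecification entirely. Since $l(x)<x<u(x)$ everywhere, neither endpoint has an overshoot for any $\kappa$. So for $\kappa>2$, two mixtures fitted separately to the endpoints recover the oracle interval, although no sequence of single mixtures does.

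## 5 Discussion

Whether misspecification of this mixture has a lasting cost depends on the score. Reversibility is decisive for the distributional scores, while for a single quantile only overshoots matter.

Two natural enlargements of the class do not remove overshoots. First, the proof of (3) uses only that the joint density of each component decreases in $|y-x|$ when $x+y$ is fixed. It therefore covers the first-order Student-$t$ mixtures of Meitz et al. (2018).

Second, in the two-lag model of Kalliovirta et al. (2015), the histories $(Y_t,Y_{t-1})=(b,a)$ and $(a,b)$ receive the same mixing weights. In a component with coefficients $\varphi_1,\varphi_2$, the two means differ by $(\varphi_1-\varphi_2)(b-a)$, and stationarity requires $\varphi_1-\varphi_2>-1$. Any limiting quantile curve that depends only on $Y_t$ thus satisfies $g(b)-g(a)\ge a-b$ for almost all $a<b$. This excludes overshoots.

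We have not characterized $\Delta_{\rm IS}=0$ in general, and for the LSTAR process Theorem 4 gives only an upper bound. Theorem 5 gives no rate and assumes near-global optimization. Our approximations use extremely unequal weights, so how much of the limit can be reached with twenty components remains a numerical question.

## Appendix A. Theoretical Results

Write $[z]_B=\max\{-B,\min(z,B)\}$. Clipping preserves $\mathcal G$, because an overshoot of $[g]_B$ is an overshoot of $g$. Let
$$
d_1(F,F')=\iint|F-F'|\,\pi_0(x)\,dy\,dx\ \ge\ \|F-F'\|^2,
$$
and let $\overline{\mathcal M}$ be the $d_1$-closure of $\mathcal M$. Statement (c) of Theorem 1 says that $\delta_g\in\overline{\mathcal M}$.

### A.1 Assumptions and Discussion

**Assumption 1.** The process is strictly stationary, $\mathbb E|X|<\infty$, and $(X,Y)$ has a positive Lebesgue density $f_0$.

**Assumption 2.** Component $k$ has conditional mean $\mu+\beta_{k,0}+\beta_k(x-\mu)$, where $\beta_k=2\Phi(\eta_k)-1$, and conditional standard deviation $e^{\kappa_k}$. Its weight is $v_k\prod_{j<k}(1-v_j)$, where $v_k=\Phi(\psi_k)$ for $k<K$ and $v_K=1$. Under $\Pi$, the $4K$ coordinates $\mu,\beta_{k,0},\eta_k,\kappa_k,\psi_k$ are independent. Each has a density bounded below by $\exp(-Ce^{C|t|})$, for a fixed $C$.

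The parametrization and prior of FLMK satisfy Assumption 2.

Let $\ell^B_\theta$ be the loss obtained by clipping both $y$ and the forecast values to $[-B,B]$. Let $V(K)$ be the VC dimension of the subgraphs of these functions, over all three losses, all levels, all $B$ and all $K$-component parameters. These functions are definable from arithmetic, $\exp$ and $\Phi$, so $V(K)<\infty$ by Lemma 6.

**Assumption 3.** The absolute regularity coefficients $\beta_{\rm mix}(k)$ tend to zero. Also, $w_n$ is positive and bounded, $K_n\to\infty$ and $K_n\log n=o(nw_n)$. Finally, either $w_n\to0$ or $V(K_n)=o(n)$.

Thus any diverging $K_n=o(n/\log n)$ is allowed with a suitable $w_n$. The default $w=1$ of FLMK is allowed if $K_n$ grows slowly enough.

### A.2 Preliminary Results

Define $W_\theta(x,S)=\pi_\theta(x)P_\theta(\{y:x+y\in S\}|x)$.

**Lemma 1.** *For each $\theta$ there is a finite measure $G_\theta$ on $\mathbb R\times[0,\infty)$ such that*
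$$
W_\theta(x,S)=\int 1_S(c)\,e^{-\lambda(c-2x)^2}\,G_\theta(dc,d\lambda).\tag{6}
$$
*For $a<b$, we have $W_\theta(a,S)\le W_\theta(b,S)$ if $S\subset[a+b,\infty)$, and the reverse if $S\subset(-\infty,a+b]$. In particular,*
$$
\pi_\theta(a)\{1-F_\theta(b|a)\}\le\pi_\theta(b)\{1-F_\theta(a|b)\},\qquad \pi_\theta(b)F_\theta(a|b)\le\pi_\theta(a)F_\theta(b|a),\tag{7}
$$
*and $F_\theta(b|a)\ge F_\theta(a|b)$.*

**Lemma 2.** *(i) The set $\mathcal D$ is closed. If $\|F_n-F\|\to0$ in $\mathcal D$, then along a subsequence $F_n(\cdot|x)\to F(\cdot|x)$ weakly for almost every $x$. Quantile curves of members of $\mathcal D$ are in $L^1(\pi_0)$.*

*Now let $F\in\mathcal D$ have an almost everywhere unique $\gamma$-quantile $q$.*

*(ii) If $\|F_n-F\|\to0$, then $q_\gamma^{F_n}\to q$ in $L^1(\pi_0)$.*

*(iii) Put $H(x,z)=\int_{q(x)}^z\{F(t|x)-\gamma\}dt$. Suppose that $\mathbb EH(X,Z_n)\to0$, or that $\lim_{B\to\infty}\limsup_n\mathbb EH(X,[Z_n]_B)=0$. Then $Z_n-q(X)\to0$ in probability.*

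The next lemma is the source of the mixture's flexibility. One extra component can overwrite the forecast on an interval and leave it unchanged elsewhere.

**Lemma 3.** *Let $F\in\overline{\mathcal M}$. Each of the following operations gives a member of $\overline{\mathcal M}$.*

*(i) On a bounded interval with midpoint $\mu$, replace $F(\cdot|x)$ by the point mass at $\mu+\beta(x-\mu)$, where $|\beta|\le1$.*

*(ii) On a Borel set, replace $F(\cdot|x)$ by the point mass at $x$.*

**Lemma 4.** *Let $A$ be an open interval. Suppose that, for almost every $x\in A$, $\int\psi\,dP_{\theta_n}(\cdot|x)\to\int\psi\,dP_0(\cdot|x)$ for all $\psi\in C_c(A)$. Then there are a measurable $\pi:A\to(0,\infty)$ and a Radon measure $G$ on $\mathbb R\times[0,\infty)$ such that, for Borel $S\subset A^2$,*
$$
\iint_S\pi(x)p_0(y|x)\,dy\,dx=\iint 1_S(x,c-x)\,e^{-\lambda(c-2x)^2}\,dx\,G(dc,d\lambda).\tag{8}
$$
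*In particular, $\pi(x)p_0(y|x)=\pi(y)p_0(x|y)$ almost everywhere on $A^2$.*

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** Each summand in (1) is a multiple of an exchangeable bivariate normal density. Under it, $x+y$ and $y-x$ are independent, and $y-x$ is centered. This gives (6). The comparison follows from
$$
(c-2a)^2-(c-2b)^2=4(b-a)(c-a-b).\tag{9}
$$
Taking $S$ to be the two half-lines gives (7). The last claim follows from the first inequality in (7) if $\pi_\theta(a)\ge\pi_\theta(b)$, and from the second otherwise. ∎

**Proof of Lemma 2.** A norm-convergent sequence has a subsequence that, for almost every $x$, converges in $L^2(dy)$ and for almost every $y$. The limit is almost everywhere nondecreasing in $y$ and differs from $\delta_0$ by a square-integrable function. It therefore has a version that is a distribution function, and the convergence is weak.

Considering the values of $y$ between $0$ and $q^F_\gamma(x)$ gives
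$$
\min(\gamma,1-\gamma)^2\,|q_\gamma^F(x)|\le\int(F-\delta_0)^2\,dy .
$$
This completes (i). For $F_n$ in (ii), the right side converges in $L^1(\pi_0)$, so the quantile curves are uniformly integrable. They converge in probability by (i) and uniqueness, which proves (ii).

For (iii), $H(x,\cdot)$ is convex and nonnegative, and $h_\epsilon(x)=\min_\pm H\{x,q(x)\pm\epsilon\}$ is positive almost everywhere. For $\eta>0$ and $B\le\infty$, Markov's inequality gives
$$
\Pr\{|Z_n-q(X)|>\epsilon\}\le\Pr\{|q(X)|>B-\epsilon\}+\Pr\{h_\epsilon(X)\le\eta\}+\eta^{-1}\mathbb EH(X,[Z_n]_B).
$$
Let $n\to\infty$, then $B\to\infty$ (or take $B=\infty$), and then $\eta\to0$. ∎

**Proof of Lemma 3.** Operation (i) is $d_1$-continuous in $F$ and $\beta$, so we may assume $F=F_\theta$ and $|\beta|<1$. Let $r$ be the half-length of the interval. Add to $\theta$ a component $(\mu,s,\beta)$ whose weight $\tau$ satisfies
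$$
\tau\phi(x;\mu,s^2)=\exp\left\{\frac{r^2-(x-\mu)^2}{2s^2}\right\}.
$$
As $s\to0$, its share of the mixture tends to one where $|x-\mu|<r$ and to zero where $|x-\mu|>r$. Its conditional variance tends to zero. All conditional first absolute moments are at most $|x|+C$, so dominated convergence proves (i).

Taking $\beta=1$ proves (ii) for finite unions of bounded intervals. These approximate any Borel set in $\pi_0$-measure, and $\int|z-x|P(dz|x)$ is $\pi_0$-integrable. This proves (ii). ∎

**Proof of Lemma 4.** Abbreviate the subscript $\theta_n$ to $n$, and let $E\subset A$ be the full-measure set on which convergence holds. Take $a<b$ in $E$. Since $A$ is open and $p_0>0$, both $1-F_n(b|a)$ and $F_n(a|b)$ have positive lower limits. By (7), $\pi_n(a)/\pi_n(b)$ is bounded away from zero and infinity.

Rescale the weights so that $\pi_n(x_0)=1$ at a fixed $x_0\in E$. By (6), the measures $G_n$ are then uniformly bounded on compact sets. Pass to a subsequence with a vague limit $G$.

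Fix $x\in E$ and $\psi\in C_c(A)$ supported in $[x+\eta,\infty)$, where $\eta>0$. Choose $x'\in E\cap(x,x+\eta/2)$. By (9) and (6),
$$
\int_{\lambda>\Lambda}|\psi(c-x)|\,e^{-\lambda(c-2x)^2}dG_n\le\|\psi\|_\infty\, e^{-2\Lambda\eta(x'-x)}\,\pi_n(x').
$$
The right side tends to zero as $\Lambda\to\infty$, uniformly in $n$. The same argument applies to the left of $x$. Hence, for all $\psi\in C_c(A\setminus\{x\})$,
$$
\pi_n(x)\int\psi\,dP_n(\cdot|x)\to\int\psi(c-x)\,e^{-\lambda(c-2x)^2}dG.
$$
Taking $\psi\ge0$ and nonzero shows that $\pi_n(x)$ converges. Its limit $\pi(x)$ lies in $(0,\infty)$ by the ratio bound.

Integrating over $x$ gives (8), since the diagonal is null for both sides. The substitution $x\mapsto c-x$ shows that the right side of (8) is a symmetric measure. ∎

### A.4 Proofs of Theorems

**Proof of Theorem 1.** Lemma 1 and linearity give (3) for every predictive. The set $\mathcal K$ is convex, and it is closed by passage to almost everywhere convergent subsequences.

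For integrable $g$, we have $\delta_g\in\mathcal K$ if and only if $g\in\mathcal G$, because $\{(a,b):g(b)=a\}$ is null. Hence $\mathcal G$ is closed in $L^1(\pi_0)$. Also $\delta_{q^F_\gamma}=1\{F\ge\gamma\}$, so every integrable quantile curve of a forecast satisfying (3) is in $\mathcal G$. Thus (b) implies (a). Lemma 2(ii) shows that (c) implies (b).

*(a) implies (c).* By clipping, assume $|g|\le B$. Take $L>B$, and split $[-L,L)$ into consecutive cells $C_1,\dots,C_N$ of length $h$. Draw points $x_k$ independently from $\pi_0$ conditioned on $C_k$. Almost surely, no two of them form an overshoot. Put
$$
e_N=\sum_k\int_{C_k}|g(x)-g(x_k)|\,\pi_0(x)\,dx .
$$
Then $\mathbb Ee_N\to0$ as $N\to\infty$. This is clear for continuous $g$, and replacing $g$ by $g'$ changes $\mathbb Ee_N$ by at most $2\mathbb E|g(X)-g'(X)|$. Fix points that form no overshoot and have $e_N\le\mathbb Ee_N$.

Write $k\to j$ if $x_j$ lies strictly between $x_k$ and $g(x_k)$. We claim that every nonempty set $S$ of indices contains one with no arrow into $S$. Otherwise, each member of $S$ has an arrow to an adjacent member of $S$. The smallest points right and the largest points left, so two adjacent members point at each other. They form an overshoot, which is a contradiction. We can therefore order the indices so that $k$ precedes $j$ whenever $k\to j$.

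Let $I_k$ be the union of $C_k$ and all $C_j$ with $k\to j$. It is an interval with $C_k$ at one end. The cell at the other end contains $g(x_k)$ or adjoins the cell that does. Reflection in the midpoint of $I_k$ therefore maps $C_k$ to within $2h$ of $g(x_k)$.

Start from $\delta_0\in\overline{\mathcal M}$, and apply Lemma 3(i) with $\beta=-1$ to the intervals $I_k$ in the chosen order. No later step overwrites $C_k$, since $C_k\subset I_i$ with $i\ne k$ means that $i$ precedes $k$. We obtain $\delta_{\tilde g}\in\overline{\mathcal M}$ with
$$
\mathbb E|\tilde g(X)-g(X)|\le e_N+2h+B\Pr(|X|\ge L).
$$
Letting $N\to\infty$ and then $L\to\infty$ proves (c).

*The convex hull.* Let $F\in\mathcal K$. The forecast $F_N=N^{-1}\sum_{j=1}^N1\{F\ge(j-\frac12)/N\}$ is an average of point forecasts at curves in $\mathcal G$. It therefore lies in the closed convex hull of $\mathcal M$. It rounds $F$ to the nearest multiple of $1/N$, so $|F_N-F|\le\min\{1/N,|F-\delta_0|\}$. Dominated convergence gives $\|F_N-F\|\to0$. ∎

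**Proof of Theorem 2.** For $0<\epsilon<\gamma$, put
$$
F_\epsilon=F^\dagger+\int_{\gamma-\epsilon}^\gamma(\delta_g-\delta_{q^\dagger_v})\,dv .
$$
Since $F^\dagger=\int_0^1\delta_{q_v^\dagger}dv$, this is a mixture of point forecasts satisfying (3), and it belongs to $\mathcal K$. The projection inequality gives $\langle F^\dagger-F_0,F_\epsilon-F^\dagger\rangle\ge0$.

The squared distance from $(F_\epsilon-F^\dagger)/\epsilon$ to $\delta_g-\delta_{q_\gamma^\dagger}$ is at most $\mathbb E|q^\dagger_\gamma(X)-q^\dagger_{\gamma-\epsilon}(X)|$. It tends to zero with $\epsilon$, by left continuity of quantiles. Hence
$$
0\le\langle F^\dagger-F_0,\delta_g-\delta_{q^\dagger_\gamma}\rangle=\mathbb E\int_{q_\gamma^\dagger(X)}^{g(X)}\{F_0(t|X)-F^\dagger(t|X)\}\,dt.
$$
Together with (2), this gives the first inequality in (4). The second follows from the definition of a quantile.

Now $q^\dagger_\gamma\in\mathcal G$, and $R_\gamma$ is continuous on $L^1(\pi_0)$. Theorem 1 therefore identifies the infimum. The true quantile curve is the unique unconstrained minimizer of $R_\gamma$, which gives the criterion for $\Delta_\gamma=0$.

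Each quantile curve of a predictive either has infinite risk or belongs to $\mathcal G$. The last claim follows from (4) and the quantile representations of the interval score and the CRPS. ∎

**Proof of Theorem 3.** If $\Delta_A=0$, Pinsker's inequality gives a sequence that satisfies the hypothesis of Lemma 4. Multiplying the symmetry relation in that lemma around a triangle gives (5).

*Necessity in (i).* If $\Delta_{\mathbb R}=0$ or $\Delta_{\rm CRPS}=0$, then Lemma 4 applies with $A=\mathbb R$. In the second case this follows from Lemma 2(i). Put $h=\pi_0/\pi$. Symmetry and stationarity give
$$
\int h(y)p_0(y|x)\,dy=\frac1{\pi(x)}\int\pi_0(y)p_0(x|y)\,dy=h(x).
$$
Apply conditional Jensen's inequality to the bounded, strictly concave function $t/(1+t)$. Equality must hold because $h(X)$ and $h(Y)$ have the same law. So $h(Y)=h(X)$ almost surely, and $f_0>0$ makes $h$ constant.

By (8), the law of $(X+Y,Y-X)$ is then the $(c,z)$-marginal of a measure proportional to $e^{-\lambda z^2}\,dz\,G(dc,d\lambda)$. Finiteness forces $G\{\lambda=0\}=0$. This is the stated scale mixture.

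*Sufficiency in (i).* Write $Y-X=\sigma Z$, where $\sigma>0$ and $Z$ is standard normal and independent of $(X+Y,\sigma)$. Add $\epsilon Z'$ to both $X$ and $Y$, with $Z'$ another independent standard normal. Let $f_\epsilon$ be the resulting density.

Given $(X+Y,\sigma)$, the perturbed pair is a nondegenerate exchangeable normal vector, so it has the law of a component of (1). Thus $f_\epsilon$ is a Bochner integral of component densities in $L^1\{(1+|x|+|y|)\,dx\,dy\}$, and lies in their closed convex hull. Continuity of translation gives $f_\epsilon\to f_0$ in this space. So some finite mixtures $\pi_{\theta_n}p_{\theta_n}$ converge to $f_0$ in it.

Along a subsequence, $\int(1+|y|)|p_{\theta_n}-p_0|\,dy\to0$ for almost every $x$. Hence $e_n(x)=\int|F_{\theta_n}-F_0|\,dy\to0$ almost everywhere. Apply Lemma 3(ii) on $\{e_n>1\}$. The resulting member of $\overline{\mathcal M}$ has $d_1$-distance from $F_0$ at most
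$$
\mathbb E\min\{e_n(X),1\}+\mathbb E[\,|Y-X|\,;e_n(X)>1\,],
$$
which tends to zero. ∎

**Proof of Theorem 4.** (i) Changing the sign of the process exchanges the two cases, so assume that $x+u(x)$ is nondecreasing. Fix $\epsilon>0$ and put
$$
l^*(x)=\min\{l(x),x\}-\epsilon,\qquad u^*(x)=\max\{u(x),x\}+\epsilon\Phi(x).
$$
Then $l^*(x)<x<u^*(x)$, and $x+u^*(x)$ is strictly increasing.

Let $U_\theta(x)=1-F_\theta\{u^*(x)|x\}$ and $L_\theta(x)=F_\theta\{l^*(x)|x\}$. Fix a compact interval $I$ and, with unnormalized weights, define
$$
T\theta=\big(\pi_\theta(U_\theta-p),\ \pi_\theta(L_\theta-p)\big)\in L^1(I)^2 .
$$
This is additive over components and homogeneous in the weights, so its range is a convex cone.

*Step 1: the cone is dense.* If it is not, the Hahn–Banach theorem gives a nonzero $(h_1,h_2)\in L^\infty(I)^2$ such that every single component satisfies
$$
\int_I\phi(x;\mu,s^2)\{h_1(U-p)+h_2(L-p)\}\,dx\le0.\tag{10}
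$$
As $\beta\to1$, both $U$ and $L$ tend to zero. Since $\mu$ and $s$ are arbitrary, $h_1+h_2\ge0$ almost everywhere.

Next take $\beta=0$ and $\mu=ts$, multiply (10) by $s$, and let $s\to\infty$. This gives
$$
\{\Phi(t)-p\}\int_I h_1+\{1-\Phi(t)-p\}\int_I h_2\le0.
$$
The case $t=0$ forces $h_1=-h_2=:h$. The cases $t=\pm1$ then give $\int_I h=0$. So $\{h>0\}$ has positive measure. Let $a^*$ be its essential supremum.

Since $u^*(x)-x$ is bounded away from zero on $I$, there is an interior Lebesgue point $a$ of $h$ with $h(a)>0$ and $\mu:=\{a+u^*(a)\}/2>a^*$. Use this $\mu$ and let $\beta\to-1$, so that the forecast tends to the point mass at $2\mu-x$.

By strict monotonicity, $U(x)\to1\{x<a\}$ for $x\ne a$. For $x\le a^*$ we have $L(x)\to0$, and for almost every $x>a^*$ we have $-hL\ge0$. Hence (10) gives
$$
\int_{I\cap(-\infty,a)}\phi(x;\mu,s^2)\,h(x)\,dx\le0\quad\text{for all }s>0.
$$
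After normalization, the weight in this integral is an increasing density, and so a mixture of uniform laws on intervals $(a-r,a)$. It concentrates at $a$ as $s\to0$. The normalized integral therefore tends to $h(a)>0$, a contradiction.

*Step 2: convergence of the endpoints.* Let $\theta_0$ be the single component with $\tau=s=1$ and $\mu=\beta=0$. By Step 1, we can add components to $\theta_0$ to obtain $\theta_j$ with $T\theta_j\to0$ almost everywhere on $I$. For $\eta>0$,
$$
\pi_{\theta_j}(x)\big[1-F_{\theta_j}\{u^*(x)+\eta\,|\,x\}-p\big]\le(T\theta_j)_1(x)-\phi(x;0,1)\big[\Phi\{u^*(x)+\eta\}-\Phi\{u^*(x)\}\big].
$$
The right side is eventually negative. The analogous bounds at $u^*-\eta$ and $l^*\pm\eta$ show that the endpoints under $\theta_j$ tend to $(l^*,u^*)$ almost everywhere on $I$.

Letting $I$ increase to $\mathbb R$, we obtain a sequence whose endpoints converge in $\pi_0$-probability. Apply Lemma 3(ii) on the set where either error exceeds one. The resulting members of $\overline{\mathcal M}$ have unique quantiles, and their endpoints converge in $L^1(\pi_0)$. By Lemma 2(ii), $\inf_{\mathcal M}\mathrm{IS}$ is at most the expected interval score of $[l^*,u^*]$.

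Enlarging an interval raises its loss by at most the added width. Here the added width is at most $\mathrm{dist}(x,[l(x),u(x)])+2\epsilon$. Letting $\epsilon\to0$ proves (i).

(ii) Suppose $\Delta_{\rm IS}=0$. By (2) and Lemma 2(iii), the endpoints under some sequence $\theta_j$ converge to $(l,u)$ almost everywhere. Choose a pair $a<b$ satisfying the hypotheses, with convergence at both points.

Take $c$ with $b+u(b)<c<a+u(a)$, so that $c>a+b$. For large $j$, Lemma 1 gives
$$
p\,\pi_{\theta_j}(a)<W_{\theta_j}\{a,(c,\infty)\}\le W_{\theta_j}\{b,(c,\infty)\}<p\,\pi_{\theta_j}(b).
$$
Take $c'$ with $b+l(b)<c'<a+l(a)$, so that $c'<a+b$. In the same way,
$$
p\,\pi_{\theta_j}(b)<W_{\theta_j}\{b,(-\infty,c')\}\le W_{\theta_j}\{a,(-\infty,c')\}<p\,\pi_{\theta_j}(a).
$$
These two conclusions contradict each other. ∎

**Proof of Theorem 5.** The first two steps follow the usual variational PAC-Bayes argument (Alquier et al., 2016). Let $R^*=\inf\mathbb E\ell_\theta(X,Y)$, over all finite mixtures.

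*Step 1: a comparison measure.* Fix a parameter $\theta^0$ with $K_0$ components. For $K_n>K_0$, represent the same forecast by $\theta^0_n\in\mathbb R^{4K_n}$, repeating the last component and setting $\psi_k=0$ for $K_0\le k<K_n$. Let $Q_n=N(\theta_n^0,n^{-2}I)$. The coordinates of $\theta_n^0$ lie in a fixed finite set, so Assumption 2 gives $\mathrm D(Q_n\|\Pi)=O(K_n\log n)$.

For $\theta\sim Q_n$, put $\zeta_n=|\theta-\theta^0_n|_\infty$. Since $K_n=o(n)$, we have $\zeta_n\to0$ in probability and $\sup_n\mathbb Ee^{2\zeta_n}<\infty$.

When $\zeta_n\to0$, the repeated components converge uniformly to the last component of $\theta^0$, and their total weight converges to its weight. Hence $\ell_\theta(x,y)\to\ell_{\theta^0}(x,y)$. Also $\int|z|P_\theta(dz|x)\le|x|+Ce^{\zeta_n}$, so $\ell_\theta(x,y)\le C(|x|+|y|+e^{\zeta_n})$.

Uniform integrability now gives $\int\mathbb E\ell_\theta(X,Y)\,dQ_n\to\mathbb E\ell_{\theta^0}(X,Y)$. Since $J_n(\widehat Q_n)\le J_n(Q_n)+1$ and $\theta^0$ was arbitrary,
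$$
\limsup_n\ \mathbb EJ_n(\widehat Q_n)/(nw_n)\le R^*.\tag{11}
$$

*Step 2: out-of-sample loss.* For fixed $B$, we have $0\le\ell_\theta^B\le\min(\ell_\theta,M)$ for a constant $M$. Put $r^B(\theta)=\mathbb E\ell^B_\theta(X,Y)$.

Fix $k\ge2$, and split the pairs $\xi_t=(Y_t,Y_{t+1})$ into $k$ progressions with step $k$. Lemma 5 gives copies $\xi_t^*$ that are independent within each progression and satisfy $\Pr(\xi^*_t\ne\xi_t)\le\beta_{\rm mix}(k-1)$. By Hölder's inequality and Hoeffding's lemma,
$$
\mathbb E\exp\Big[w_n\sum_t\{r^B(\theta)-\ell^B_\theta(\xi^*_t)\}\Big]\le\exp(knw_n^2M^2/8).
$$
Now use $\int f\,dQ\le\mathrm D(Q\|\Pi)+\log\int e^f\,d\Pi$ and Jensen's inequality to obtain
$$
\mathbb E\int r^B\,d\widehat Q_n\le\frac{\mathbb EJ_n(\widehat Q_n)}{nw_n}+M\beta_{\rm mix}(k-1)+\frac{kw_nM^2}{8}.
$$
Alternatively, applying Lemma 6(ii) to each progression replaces the last term by $CM\{kV(K_n)/n\}^{1/2}$. Under either option in Assumption 3, let $n\to\infty$ and then $k\to\infty$. By (11),
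$$
\limsup_n\mathbb E\int r^B\,d\widehat Q_n\le R^*\quad\text{for every }B.\tag{12}
$$

*Step 3: identification.* For both $\ell^{\rm Q}$ and $\ell^{\rm E}$, Theorem 1 gives $R^*\le R_\gamma(q^\dagger_\gamma)$. Under $\ell^{\rm Q}$, let $g_n=q_\gamma^{\theta_n}$. Under $\ell^{\rm E}$, let $g_n=q_U^{\theta_n}$ for an independent uniform $U$, so that $g_n(X)$ is a draw from the GVP.

In both cases $[g_n]_B\in\mathcal G$. Since $\rho_\gamma$ is 1-Lipschitz, (12) gives
$$
\limsup_n\mathbb E R_\gamma([g_n]_B)-R_\gamma(q_\gamma^\dagger)\le\mathbb E(|Y|-B)_+ .
$$
By (4) and Lemma 2(iii), $g_n(X)-q^\dagger_\gamma(X)\to0$ in probability whenever that quantile is almost everywhere unique. This proves (i).

For (ii), $R^*=\mathrm{IS}(F_0)$. The same calculation bounds the sum of the two clipped excess quantile risks by $2\mathbb E(|Y|-B)_+$ in the limit. Each is nonnegative, so (2) and Lemma 2(iii), with $F=F_0$, apply to each.

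For (iii), each $F^\dagger(\cdot|x)$ has a nonunique quantile at only countably many levels. By Fubini's theorem, the convergence under $\ell^{\rm E}$ holds for almost every $\gamma$.

Draw an independent uniform $\Gamma$, and then $Z_n\sim P_{\widehat Q_{n,\Gamma}}(\cdot|X)$. Bounded convergence gives $\mathbb E\min\{2,|Z_n-q^\dagger_\Gamma(X)|\}\to0$. Given the data and $X$, the variables $Z_n$ and $q^\dagger_\Gamma(X)$ have laws $\bar P_n(\cdot|X)$ and $F^\dagger(\cdot|X)$. This coupling bounds the expected bounded Lipschitz distance. ∎

### A.5 Additional Lemmas

We use the following published results.

**Lemma 5** (Berbee, 1979). *Let $\xi_1,\dots,\xi_N$ be identically distributed random vectors. Suppose the absolute regularity coefficient between each $\xi_j$ and its predecessors is at most $\epsilon$. On an enlarged probability space there are independent $\xi_j^*$, with the same marginal law, such that $\Pr(\xi^*_j\ne\xi_j)\le\epsilon$.*

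**Lemma 6.** *(i) The real field expanded by the Pfaffian functions $\exp$ and $\Phi$ is o-minimal (Wilkie, 1999). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).*

*(ii) Consider a pointwise separable class of $[0,M]$-valued functions whose subgraphs have VC dimension at most $V$, where $V\ge1$. For independent, identically distributed $\xi_j$, we have $\mathbb E\sup_f|\sum_{j\le N}\{f(\xi_j)-\mathbb Ef(\xi_j)\}|\le CM\sqrt{VN}$, with $C$ universal (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).*
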